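\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hftrl}{H_{\mathrm{FTRL}}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}

\title{Hidden conservation law and synchronization in polymatrix Rock-Paper-Scissors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning in Rock-Paper-Scissors has a rotation symmetry under the Euclidean regularizer.
The entropic regularizer, which gives the replicator dynamics, destroys this symmetry.
We show that a deformed angular momentum survives: along synchronized play on any network, every mode of the linearized disagreement between agents carries an explicit quadratic conserved quantity.
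This solves the stability problem in closed form.
If all agents follow a common orbit $(x_1,x_2,x_3)$, a mode with network eigenvalue $\lambda<1$ is stable exactly when $1+3\lambda>108\,x_1x_2x_3\,\lambda^3$.
Outside a countable set of amplitudes, the same inequality separates exponential desynchronization from superpolynomially long synchronization in the nonlinear dynamics.
When everyone plays everyone, two agents desynchronize for $x_1x_2x_3<1/54$, three agents desynchronize at every amplitude, and four or more are linearly stable at every amplitude.
Large random regular networks are linearly stable at every amplitude precisely when the degree is at least $35$.
\end{abstract}

\maketitle

\section{Introduction}

In a zero-sum game with a fully mixed equilibrium, agents who learn by Follow the Regularized Leader (FTRL) keep circling the equilibrium, because the Fenchel coupling is conserved \cite{MPP}.
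This quantity is a sum over all agents.
It does not tell us whether agents who start with almost the same strategy will continue to move together.

Ota and Fujimoto \cite{OF} introduced a Hamiltonian $\hftrl$ for polymatrix zero-sum games and derived further conservation laws from its symmetries.
They found an angular momentum for games in which all pairs of agents play the same skew-symmetric matrix, with Rock-Paper-Scissors under the Euclidean regularizer as the example.
Their construction needs the choice map to commute with rotations, which fails for the entropic regularizer.
They also left the game-theoretic meaning of such laws open.

We ask what remains of the angular momentum under the entropic regularizer, and what it controls.
In the Euclidean case, each mode of the disagreement between agents rotates rigidly, so synchronized play is always stable.
In the entropic case, the conserved size of a mode turns into a quadratic form that depends on the current strategy.
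This form can become indefinite, and synchronization breaks down exactly there.
We obtain the following results.
\begin{itemize}
\item We construct a quadratic conserved quantity for every mode of every network (Theorem~\ref{thm:law}). It is exact for the flow of $\hftrl$ over synchronized cumulative payoffs, and for the linearization of FTRL about synchronized play.
\item We derive the stability threshold in closed form and the growth rate as an elliptic integral (Theorem~\ref{thm:linear}). The threshold also decides whether the corresponding solutions of $\hftrl$ remain probability vectors (Corollary~\ref{cor:simplex}).
\item We prove that the threshold governs the nonlinear FTRL dynamics on every network (Theorem~\ref{thm:nonlinear}). The main step shows that the mode frequencies have no persistent resonance (Proposition~\ref{prop:res}).
\end{itemize}

\subsection{Related work}

Hamiltonian descriptions of zero-sum learning appear in \cite{Hofbauer,BP,OF}, and conservation laws of network games are studied in \cite{NBP}.
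Sato, Akiyama and Farmer \cite{SAF} simulated two-agent Rock-Paper-Scissors and observed chaos when ties carry a payoff.
The closest work to ours is by Griffin, Semonsen and Belmonte \cite{GSB}.
For the standard game, they found chaos numerically on the triangle and none on a single edge.
We do not prove chaos, but we prove a sharp difference between these networks: synchronized play near the equilibrium is unstable on the triangle and linearly stable on the edge.
We know of no earlier exact stability criterion for these orbits.
The integrable replicator systems of \cite{PG,VG} describe one population, with a graph on the actions.
The synchronization in \cite{FAA} is between learning and a periodically changing game.

Several of our tools are classical.
Splitting a perturbation into network modes is the master stability method of Pecora and Carroll \cite{PC}, in which the stability region is usually found numerically.
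A quadratic invariant that is polynomial in a spectral parameter underlies Hermite's solution of the Lam\'e equation and finite-gap theory \cite{WW,GH}.
We also use Krein's monotonicity argument \cite{YS} and the formal stability argument of Birkhoff and Moser \cite{Moser}.
The new points are that Rock-Paper-Scissors has such an invariant, and that the nonresonance needed for formal stability can be proved on all networks.

\section{Preliminaries}

A \emph{network} is a connected graph on $n\ge2$ agents with weights $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$.
We set
\begin{equation}
d_i=\sum_jw_{ij},\qquad \pi_i=\frac{d_i}{\sum_jd_j},\qquad P_{ij}=\frac{w_{ij}}{d_i}.
\end{equation}
The matrix $P$ has real eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}\ge-1$.
We choose eigenvectors $\phi^k$ that are orthonormal with respect to $\pi$, with $\phi^0=\one$.

The payoff matrices are
\begin{equation}
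U^{(ij)}=w_{ij}B,\qquad
B=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\end{equation}
Action indices are read modulo $3$, so $(Bv)_a=v_{a-1}-v_{a+1}$.
On the plane $V=\{v\in\R^3:\sum_av_a=0\}$ we have $B^2=-3$.

\subsection{Follow the Regularized Leader}

Agent $i$ uses the regularizer $h_i(x)=d_i\sum_ax_a\log x_a$ and therefore responds to the average payoff against its neighbors.
On a regular network, the factor $d_i$ only changes the unit of time.
The FTRL dynamics is $\dot y^i=\sum_jU^{(ij)}x^j$ with $x^i=\nabla h_i^*(y^i)$.
Writing $u^i$ for the orthogonal projection of $y^i/d_i$ onto $V$, we obtain
\begin{equation}
\dot u^i=\sum_jP_{ij}Bx^j,\qquad x^i=\operatorname{softmax}(u^i).
\label{eq:ftrl}
\end{equation}

For $u\in V$, let $g(u)=\log(\frac13\sum_ae^{u_a})$.
The normalized Fenchel coupling is $G=\sum_i\pi_ig(u^i)$.
We expand $u^i=\sum_k\phi^k_i\delta_k$ with $\delta_k\in V$, and write $\bar u=\delta_0$.
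Since $\nabla g(u^i)=x^i-\one/3$ and $B\one=0$, Eq.~(\ref{eq:ftrl}) becomes
\begin{equation}
\dot\delta_k=\lambda_kB\,\nabla_{\delta_k}G,\qquad k=0,\dots,n-1.
\label{eq:modes}
\end{equation}
In particular, every solution conserves its \emph{level}
\begin{equation}
p=e^{-3G}=27\prod_i(x^i_1x^i_2x^i_3)^{\pi_i}.
\end{equation}
The uniform equilibrium has $p=1$, and small $p$ means large amplitude.
We assume $0<p<1$ throughout.
The \emph{disagreement} $\Delta\ge0$ is defined by
\begin{equation}
\Delta^2=\sum_i\pi_i|u^i-\bar u|^2=\sum_{k\ge1}|\delta_k|^2 .
\end{equation}

For the Euclidean regularizer, $g$ is replaced by $|u|^2/2$ as long as the strategies are fully mixed.
Then $\dot\delta_k=\lambda_kB\delta_k$, and each $|\delta_k|^2$ is conserved.
For $\lambda_k\ne0$, this quantity generates the rotations of mode $k$ and is its angular momentum up to a factor.

\subsection{Synchronized play}

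The set $\Delta=0$ is invariant.
On it, all agents use one strategy $x(t)$, which satisfies
\begin{equation}
\dot x_a=x_a(x_{a-1}-x_{a+1})=m_{a+1}-m_{a-1},\qquad m_a:=x_{a-1}x_{a+1}.
\label{eq:sync}
\end{equation}
Each level contains exactly one synchronized orbit $\gamma_p$, the closed curve
\begin{equation}
x_1x_2x_3=c:=p/27 .
\end{equation}
We denote its period by $T$, and put $s=m_1+m_2+m_3$ and $S=\int_0^Ts\,dt$.
Both $T$ and $S$ are real-analytic functions of $c\in(0,1/27)$.

With $M=\operatorname{diag}(m_1,m_2,m_3)$, the Hessian of $g$ is
\begin{equation}
\Sigma=\operatorname{diag}(x)-xx^\top=B^\top MB .
\end{equation}
Linearizing Eq.~(\ref{eq:modes}) about $\gamma_p$ gives $\dot\delta_k=\lambda_kB\Sigma\delta_k$.
For $\xi=B\delta_k$ and $\mu=3\lambda_k$, this is the \emph{mode equation}
\begin{equation}
\dot\xi=\mu BM(t)\,\xi,\qquad \xi\in V.
\label{eq:mode}
\end{equation}

The same equation arises with no approximation from the Hamiltonian
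$\hftrl=\sum_{i,j}\langle\nabla h_j^*(y^j),U^{(ji)}x^i\rangle$ of \cite{OF}, in which $x^i$ and $y^i$ are independent variables.
Its flow is
\begin{equation}
\dot y^i=\sum_jU^{(ij)}\nabla h_j^*(y^j),\qquad
\dot x^i=\nabla^2h_i^*(y^i)\sum_jU^{(ij)}x^j .
\label{eq:ham}
\end{equation}
Suppose that the cumulative payoffs follow $\gamma_p$, so that $\nabla h_i^*(y^i)=x(t)$ for all $i$.
Let the $x^i$ be any vectors whose entries sum to one.
Then $\dot x^i=\Sigma B\sum_jP_{ij}x^j$, and $\Sigma B=3BM$ on $V$.
Hence, for $k\ge1$,
\begin{equation}
\xi=\sum_i\pi_i\phi_i^k\,x^i
\label{eq:offshell}
\end{equation}
solves Eq.~(\ref{eq:mode}) exactly.

\section{The conservation law and the stability of synchronized play}

\subsection{Deformed angular momentum}

We use $z=(\xi_1,\xi_2)^\top$ as coordinates on $V$.
The form $\sum_aq_a\xi_a^2$ then has the matrix
\begin{equation}
\sQ=\begin{pmatrix}q_1+q_3&q_3\\q_3&q_2+q_3\end{pmatrix},\qquad
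\det\sQ=\sum_{a<b}q_aq_b .
\label{eq:matrix}
\end{equation}

\begin{thm}\label{thm:law}
For every $\mu\in\R$, the quantity
\begin{equation}
Q=\sum_{a=1}^3q_a\xi_a^2,\qquad
q_a=1+\mu-2\mu x_a-2\mu^2x_{a-1}x_{a+1},
\label{eq:Q}
\end{equation}
is constant along all solutions of Eqs.~(\ref{eq:sync}) and (\ref{eq:mode}).
Its determinant is
\begin{equation}
D=(3-\mu)F,\qquad F:=1+\mu-4c\mu^3 .
\label{eq:D}
\end{equation}
\end{thm}

\begin{proof}
Using $\xi_a^2=-\xi_a(\xi_{a-1}+\xi_{a+1})$, we find
\begin{equation}
\dot Q=\sum_a\Big[2\mu\,(q_{a-1}m_{a+1}-q_{a+1}m_{a-1})-(\dot q_{a-1}+\dot q_{a+1})\Big]\xi_{a-1}\xi_{a+1}.
\end{equation}
Equation~(\ref{eq:sync}) and $x_{a-1}+x_{a+1}=1-x_a$ give
\begin{align}
q_{a-1}m_{a+1}-q_{a+1}m_{a-1}&=(1-\mu+2\mu x_a)\,\dot x_a,\\
q_{a-1}+q_{a+1}&=2+2\mu x_a-2\mu^2x_a(1-x_a).
\end{align}
The time derivative of the second line is $2\mu$ times the first, so $\dot Q=0$.
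For the determinant we use
\begin{equation}
\sum_{a<b}x_ax_b=s,\qquad \sum_{a\ne b}x_am_b=s-3c,\qquad \sum_{a<b}m_am_b=c .
\label{eq:symm}
\end{equation}
These identities yield
\begin{equation}
D=3(1+\mu)^2-4(1+\mu)(\mu+\mu^2s)+4\mu^2s+4\mu^3(s-3c)+4\mu^4c .
\end{equation}
The terms in $s$ cancel, leaving Eq.~(\ref{eq:D}).
\end{proof}

At the equilibrium $x=\one/3$ we have $Q=3(1-\lambda_k)(1+2\lambda_k)|\delta_k|^2$.
In this sense $Q$ deforms the Euclidean angular momentum of the mode.

\subsection{The exact threshold}

The cubic $F$ has a negative leading coefficient and satisfies $F(-3/2)<0$, $F(-1)>0$ and $F(3)>0$.
It therefore has three simple roots.
One exceeds $3$, and the other two satisfy $\mu_-<-3/2<\mu_+<-1$.

\begin{thm}\label{thm:linear}
Let $\lambda<1$ and $\mu=3\lambda$.
All solutions of Eq.~(\ref{eq:mode}) are bounded if and only if
\begin{equation}
1+3\lambda-4p\lambda^3>0 .
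\label{eq:criterion}
\end{equation}
If the left-hand side is zero, all solutions outside a one-dimensional subspace grow linearly.
If it is negative, all solutions outside a one-dimensional subspace grow exponentially, at the rate
\begin{equation}
\Lambda=\left|\int_{\mu_-}^{\mu}
\frac{S/T+c\nu(3-2\nu)}{\sqrt{(3-\nu)(4c\nu^3-\nu-1)}}\,d\nu\right|>0 .
\label{eq:rate}
\end{equation}
\end{thm}

\begin{proof}[Proof sketch]
The left-hand side of Eq.~(\ref{eq:criterion}) is $F$.
If $F>0$, the conserved form is definite and bounds the solutions.
If $F<0$, the monodromy matrix preserves an indefinite form, so it is hyperbolic or equal to $\pm1$.
The positivity of $M$ excludes $\pm1$.
\end{proof}

Appendix~\ref{app:linear} contains the full proof.
Inequality~(\ref{eq:criterion}) always holds for $0\le\lambda<1$, because its left-hand side is then at least $(1-\lambda)(1+2\lambda)^2$.
For $\lambda<0$ it reads $p>p_*(\lambda)$, where
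\begin{equation}
p_*(\lambda)=\frac{1+3\lambda}{4\lambda^3}.
\end{equation}
Thus each network has a single \emph{critical level}
\begin{equation}
p_c=\max\Big\{0,\ \max_{k:\,\lambda_k<0}p_*(\lambda_k)\Big\},
\label{eq:pc}
\end{equation}
and all modes $k\ge1$ are bounded exactly when $p>p_c$.

The translation symmetry of $\hftrl$ keeps the entries of each $x^i$ summing to one \cite[Proposition~1]{OF}.
It does not control their signs when $x^i\ne\nabla h_i^*(y^i)$.
Over synchronized payoffs, the signs are controlled by $Q$.

\begin{cor}\label{cor:simplex}
Consider Eq.~(\ref{eq:ham}) with cumulative payoffs following $\gamma_p$ and with $x^i(0)=x(0)+v^i$, where $v^i\in V$ and $\sum_i\pi_iv^i=0$.
If $p>p_c$ and $v$ is small enough, every $x^i(t)$ remains a probability vector for all time.
If $p\le p_c$, then for almost every $v$ some entry becomes negative.
\end{cor}

\begin{proof}
The mean $\sum_i\pi_ix^i$ solves the same linear equation as $x(t)$, with the same initial value, and so equals $x(t)$.
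The other modes are given by Eq.~(\ref{eq:offshell}).
If $p>p_c$, they are $O(|v|)$ uniformly in time, while $x(t)$ stays away from the boundary of the simplex.
If $p\le p_c$, one of them is unbounded unless $v$ lies in a proper subspace.
\end{proof}

\subsection{Nonlinear dynamics}

Linear stability can be destroyed by resonances between modes.
Let $\mathcal L$ be the set of distinct eigenvalues of $P$ other than $0$ and $1$.
For $p>p_c$ and $\lambda\in\mathcal L$, the monodromy of the mode equation is a rotation with respect to $Q$.
We denote its angle by $\theta_\lambda(p)$.

\begin{prop}\label{prop:res}
For every network there is a countable set $\mathcal E$ such that, for all $p\in(p_c,1)\setminus\mathcal E$,
\begin{equation}
\sum_{\lambda\in\mathcal L}r_\lambda\theta_\lambda(p)\notin2\pi\Z
\qquad\text{for all }r\in\Z^{\mathcal L}\setminus\{0\}.
\end{equation}
\end{prop}

The proof in Appendix~\ref{app:res} rests on an explicit formula for the derivative of $\theta_\lambda$ with respect to the level.
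No assumption on the spectrum is needed, and repeated or zero eigenvalues are allowed in the following theorem.

\begin{thm}\label{thm:nonlinear}
Consider the solutions of the FTRL dynamics (\ref{eq:ftrl}) at level $p$ on any network.
\begin{enumerate}
\item If $p<p_c$, synchronized play is unstable. There is a solution with $\Delta(t)>0$ for which $\Delta(t)\to0$ exponentially as $t\to-\infty$.
\item If $p>p_c$ and $p\notin\mathcal E$, there is a constant $C$ such that, for every $N$ and all sufficiently small $\epsilon>0$,
\begin{equation}
\Delta(0)\le\epsilon\quad\Longrightarrow\quad
\Delta(t)\le C\epsilon\ \text{ for }|t|\le\epsilon^{-N}.
\end{equation}
\item If $n=2$, then for almost every $p>p_c$ the orbit $\gamma_p$ is orbitally stable within its level, for all time.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
The first statement comes from the unstable manifold of $\gamma_p$.
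For the second, Proposition~\ref{prop:res} lets us correct the sum of the quantities $|Q|$ over the modes, so that it is conserved to any prescribed order in $\Delta$.
The third follows from a stability theorem for area-preserving maps.
\end{proof}

The full proof is in Appendix~\ref{app:nonlinear}.

\section{Examples}

The function $p_*$ increases from $1/2$ to $1$ on $[-1,-1/2]$, decreases from $1$ to $0$ on $[-1/2,-1/3]$, and is negative on $(-1/3,0)$.
Hence synchronized play is linearly stable at every amplitude exactly when $\lambda_{n-1}\ge-1/3$.
It is unstable at every amplitude exactly when $-1/2$ is an eigenvalue.

\emph{Complete graphs.}
With equal weights on all pairs, we have the symmetric games of \cite[Corollary~2]{OF}.
All nontrivial eigenvalues equal $-1/(n-1)$, so
\begin{equation}
p_c=\tfrac12\quad(n=2),\qquad p_c=1\quad(n=3),\qquad p_c=0\quad(n\ge4).
\end{equation}
Two agents lose synchronization at $x_1x_2x_3=1/54$.
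Three agents lose it arbitrarily close to the equilibrium, and adding a fourth restores linear stability everywhere.

\emph{Three-colorable graphs.}
Assign the three cube roots of unity to the colors.
The resulting vector has Rayleigh quotient $-1/2$ for $P$, so $\lambda_{n-1}\le-1/2$, as in Hoffman's bound \cite{Hoffman}.
Therefore $p_c\ge1/2$ for all choices of weights.
This covers trees, rings and square grids.
An equally weighted ring has eigenvalues $\cos(2\pi k/n)$, so $p_c=1$ exactly when $3$ divides $n$.

\emph{Random regular graphs.}
Fix $d\ge3$ and let $r_d=2\sqrt{d-1}/d$.
Consider a uniformly random $d$-regular graph as $n\to\infty$.
For each $\epsilon>0$, with probability tending to one, all nontrivial eigenvalues of $P$ lie in $[-r_d-\epsilon,r_d+\epsilon]$ \cite{Friedman}.
Their empirical distribution converges to a law with support $[-r_d,r_d]$ \cite{McKay}.
Since $r_{14}>1/2>r_{15}$ and $r_{34}>1/3>r_{35}$, we obtain, in probability,
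\begin{equation}
p_c\longrightarrow
\begin{cases}
1,&3\le d\le14,\\[2pt]
\dfrac{3r_d-1}{4r_d^3}\in(0,1),&15\le d\le34,\\[8pt]
0,&d\ge35.
\end{cases}
\end{equation}
In the last case, $p_c$ is exactly zero with probability tending to one.

\section{Discussion}

The entropic regularizer reduces the rotation symmetry of Rock-Paper-Scissors to a cyclic group, yet each mode around synchronized play keeps a conserved quantity.
Its definiteness decides whether agents who start together stay together.
On every network, this reduces the question to the sign of one cubic polynomial at the eigenvalues.

The quantity $Q$ is attached to synchronized orbits, and we do not claim that it extends to a global first integral of FTRL.
For more than two agents, we proved nonlinear stability for superpolynomially long times, not for all time.
Theorem~\ref{thm:nonlinear} also leaves out the critical level and the countable set $\mathcal E$.

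Appendix~\ref{app:extra} treats two other games from \cite{OF}.
Matching Pennies has a similar conserved quantity, which is always definite.
For weighted Rock-Paper-Scissors we find the threshold only at large amplitude.
It would be interesting to classify the games and regularizers whose mode equation has a quadratic invariant polynomial in $\lambda$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

In the coordinates $z$, the mode equation is
\begin{equation}
\dot z=\mu J\sM(t)z,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\end{equation}
where the positive-definite matrix $\sM$ is given by Eq.~(\ref{eq:matrix}) with $m_a$ in place of $q_a$.
Let $\Psi(t)$ be the fundamental matrix with $\Psi(0)=1$, and let $R=\Psi(T)$.
We have $\det\Psi=1$, and hence $\Psi^{-1}J=J\Psi^\top$.
Theorem~\ref{thm:law} states that $\Psi^\top\sQ(t)\Psi=\sQ(0)$, or equivalently
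\begin{equation}
J\sQ(t)=\Psi(t)\,J\sQ(0)\,\Psi(t)^{-1}.
\label{eq:lax}
\end{equation}
Thus $R$ commutes with $J\sQ(0)$, a traceless matrix with square $-D$.
For $D\ne0$ it follows that
\begin{equation}
R=\alpha+\beta J\sQ(0),\qquad \alpha^2+D\beta^2=1,
\label{eq:R}
\end{equation}
with real $\alpha$ and $\beta$.
Therefore $|\tr R|\le2$ if $D>0$, and $|\tr R|\ge2$ if $D<0$.
In either case, equality holds only for $R=\pm1$.

Variation of constants gives
\begin{equation}
\partial_\mu R=R\int_0^T\Psi^{-1}J\sM\Psi\,dt=RJ\mathsf K,\qquad
\mathsf K=\int_0^T\Psi^\top\sM\Psi\,dt>0 .
\label{eq:dR}
\end{equation}
Suppose that $R=\pm1$ at $\mu_0$.
The traceless part of $R$ is then $\pm(\mu-\mu_0)J\mathsf K+O((\mu-\mu_0)^2)$.
Its determinant, which equals $1-(\tr R/2)^2$, is positive in a punctured neighborhood of $\mu_0$.
So such points $\mu_0$ are isolated, and none lies in the closure of $\{D<0\}$.

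For $\mu<3$, the sign of $D$ is that of $F$.
If $F>0$, then $\sQ(t)$ is periodic and definite, so all solutions are bounded.
If $F<0$, then $|\tr R|>2$ and $R$ is hyperbolic.
At $\mu_\pm$ the function $D$ changes sign, so $|\tr R|=2$ by continuity.
Since $R\ne\pm1$ there, it is a nontrivial Jordan block.

It remains to compute the rate.
Polarizing $\tr(J\sQ)^2=-\sum_{a\ne b}q_aq_b$ and using Eq.~(\ref{eq:symm}), we get
\begin{equation}
\tr(J\sQ J\sM)=-\sum_{a\ne b}q_am_b=-2\big[s+c\mu(3-2\mu)\big].
\end{equation}
Taking the trace of Eq.~(\ref{eq:dR}), with Eqs.~(\ref{eq:lax}) and (\ref{eq:R}), gives
\begin{equation}
\partial_\mu\alpha=-\beta A,\qquad A:=S+cT\mu(3-2\mu).
\label{eq:alpha}
\end{equation}
On $(\mu_-,\mu_+)$, write $(\alpha,\beta\sqrt{-D})=\pm(\cosh\ell,\sinh\ell)$.
Here $\ell\ne0$, and $\ell\to0$ as $\mu\to\mu_-$.
Equation~(\ref{eq:alpha}) becomes $\partial_\mu\ell=-A/\sqrt{-D}$.
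Since $\Lambda=|\ell|/T$, Eq.~(\ref{eq:rate}) follows.
\qed

\subsection{Proof of Proposition~\ref{prop:res}}
\label{app:res}

Where $D>0$, define $\theta$ modulo $2\pi$ by $(\alpha,\beta\sqrt D)=(\cos\theta,\sin\theta)$.
It is real-analytic in $(\mu,c)$, and $\theta_\lambda$ is its value at $\mu=3\lambda$.
The zeros of $\sin\theta$ are isolated in $\mu$, so Eq.~(\ref{eq:alpha}) gives
\begin{equation}
\partial_\mu\theta=A/\sqrt D .
\label{eq:thetamu}
\end{equation}
Below, a prime denotes $d/dc$, and $E=cT'$.

\begin{lem}\label{lem:pf}
We have
\begin{equation}
S'=3T+9E,\qquad S=9cT+(27c-1)E .
\label{eq:pf}
\end{equation}
Moreover, $E/T$ is not an algebraic function of $c$ on any interval.
\end{lem}

\begin{proof}
In the coordinates $(x_1,x_2)$, Eq.~(\ref{eq:sync}) is the canonical Hamiltonian flow of $f=x_1x_2x_3$.
Let $\Omega(c)$ be the area of the part of the simplex where $f>c$.
For a vector field $X$, the divergence theorem and the coarea formula give
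\begin{equation}
\int_0^TX(f)\,dt=-\iint_{f>c}\operatorname{div}X,\qquad
\frac{d}{dc}\int_0^TX(f)\,dt=\int_0^T\operatorname{div}X\,dt,
\end{equation}
as well as $\Omega'=-T$.

For $X_a=x_a-1/3$ we have $X(f)=3c-s/3$ and $\operatorname{div}X=2$.
Hence $S=9cT+6\Omega$, and differentiation gives the first identity.
For $X_a=x_a(x_a-\sum_bx_b^2)$ we have $X(f)=c(6s-2)$ and $\operatorname{div}X=8s-2$.
Hence $[c(6S-2T)]'=8S-2T$, that is, $S=3cS'-E$.
This gives the second identity.

Comparing the two expressions for $S$, we find $E=-6\Omega/(1-27c)$.
As $c\to0$ we have $\Omega\to1/2$, so $E\to-3$ and $T\sim3\log(1/c)$.
Thus $E/T\sim-1/\log(1/c)$.
An algebraic relation on an interval would extend to $(0,1/27)$ by analyticity.
It would then force $E/T$ to be asymptotic to a constant times a power of $c$, a contradiction.
\end{proof}

\begin{lem}\label{lem:thetac}
For $\mu<3$ and $F>0$,
\begin{equation}
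\partial_c\theta=\mu\sqrt{\frac{3-\mu}{F}}\;\big[(1+\mu)T+(3+2\mu)E\big].
\label{eq:thetac}
\end{equation}
\end{lem}

\begin{proof}
Put $\rho=\mu(1+\mu)T+\mu(3+2\mu)E$.
We first check that both sides of Eq.~(\ref{eq:thetac}) have the same $\mu$-derivative.
By Eq.~(\ref{eq:thetamu}), after multiplication by $F\sqrt D$, this amounts to
\begin{equation}
2\mu^3A=F\Big[(3-\mu)\partial_\mu\rho-\frac\rho2-\partial_cA\Big]-\frac12(3-\mu)(1-12c\mu^2)\rho .
\label{eq:check}
\end{equation}
Equation~(\ref{eq:pf}) gives
\begin{align}
A&=c(3-\mu)(3+2\mu)T+(27c-1)E,\\
\partial_cA&=(3+3\mu-2\mu^2)T+(9+3\mu-2\mu^2)E .
\end{align}
The bracket in Eq.~(\ref{eq:check}) is therefore $\frac\mu2[(3-\mu)T+(9-6\mu)E]$.
The coefficients of $T$ and of $E$ in Eq.~(\ref{eq:check}) agree because, respectively,
\begin{align}
F-(1+\mu)(1-12c\mu^2)&=4c\mu^2(3+2\mu),\\
(9-6\mu)F-(3-\mu)(3+2\mu)(1-12c\mu^2)&=4\mu^2(27c-1).
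\end{align}

So the two sides of Eq.~(\ref{eq:thetac}) differ by a quantity independent of $\mu$ on each of the intervals $(-\infty,\mu_-)$ and $(\mu_+,3)$.
At the endpoint $\mu_\pm(c)$, which is a simple root of $D$, the angle $\theta$ tends to a multiple $j\pi$ of $\pi$.
Integrating Eq.~(\ref{eq:thetamu}) shows that $\theta-j\pi$ is $|\mu-\mu_\pm(c)|^{1/2}$ times a function analytic across the endpoint.
By continuity, $j$ is locally constant in $c$.
Both sides of Eq.~(\ref{eq:thetac}) are thus $|\mu-\mu_\pm|^{-1/2}$ times an analytic function.
A constant of this form must be zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
It is enough to show that $\sum_\lambda r_\lambda\theta_\lambda$ is nonconstant on $(p_c,1)$ for each $r\ne0$.
Indeed, a nonconstant analytic function takes values in $2\pi\Z$ at only countably many points, and there are countably many $r$.

Suppose that the sum is constant.
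Index it by $\mu=3\lambda\in[-3,3)\setminus\{0\}$, write $F_\mu$ for the corresponding value of $F$, and put $b_\mu=r_\lambda\,\mu\sqrt{3-\mu}$.
Lemma~\ref{lem:thetac} gives
\begin{equation}
T\sum_\mu\frac{(1+\mu)b_\mu}{\sqrt{F_\mu}}+E\sum_\mu\frac{(3+2\mu)b_\mu}{\sqrt{F_\mu}}=0 .
\end{equation}
Both sums are algebraic in $c$, so both vanish identically by Lemma~\ref{lem:pf}.
Equivalently,
\begin{equation}
\sum_\mu\frac{b_\mu}{\sqrt{F_\mu}}=0,\qquad \sum_\mu\frac{\mu\,b_\mu}{\sqrt{F_\mu}}=0 .
\label{eq:two}
\end{equation}
Now $F_\mu=4|\mu|^3\,|c-c_\mu|$ with $c_\mu=(1+\mu)/(4\mu^3)$.
Functions $|c-c_*|^{-1/2}$ with distinct $c_*$ are linearly independent, since their analytic continuations have distinct singularities.
Hence Eq.~(\ref{eq:two}) holds separately for each group of indices $\mu$ with a common value $c_\mu=c_*$.

Each group has at most two members.
To see this, note that $\tau=1/\mu$ solves $\tau^3+\tau^2=4c_*$.
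Three distinct real roots require $0<4c_*<4/27$.
In that case one root lies in $(0,1/3)$, which corresponds to the excluded range $\mu>3$.
For one or two distinct values of $\mu$, Eq.~(\ref{eq:two}) forces $b_\mu=0$.
Therefore $r=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}
\label{app:nonlinear}

\emph{Statement 1.}
By Theorem~\ref{thm:linear}, the periodic orbit $\gamma_p$ has a Floquet multiplier outside the unit circle.
The strong unstable manifold theorem \cite{HPS} then provides a solution off $\gamma_p$ that approaches it exponentially as $t\to-\infty$.
This solution has level $p$, because the level is conserved.
Since $\gamma_p$ is the only synchronized orbit at that level, $\Delta(t)>0$ for all $t$.

\emph{Statement 2.}
Equation~(\ref{eq:modes}) is generated by $G$ through the constant Poisson bracket
\begin{equation}
\{f_1,f_2\}=\sum_k\lambda_k\langle\nabla_{\delta_k}f_1,B\nabla_{\delta_k}f_2\rangle .
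\end{equation}
The modes with $\lambda_k=0$ commute with every function, and we denote them collectively by $\zeta$.
Near $\gamma_p$ in the $\bar u$-plane, choose action-angle coordinates $I\in\R$ and $\varphi\in\R/T\Z$ such that
\begin{equation}
\{\varphi,I\}=1,\qquad g(\bar u)=g_0+I+O(I^2),\qquad g_0=-\tfrac13\log p .
\end{equation}
Since $0\le\Sigma\le1$, we have $0\le G-g(\bar u)\le\Delta^2/2$.
On the level $G=g_0$, a small disagreement therefore places $\bar u$ in this chart, with $|I|\le\Delta^2$.

Replace $I$ by $\epsilon^2I$ and $\delta=(\delta_k)_{k\ge1}$ by $\epsilon\delta$.
The rescaled motion is generated, with the same bracket, by
\begin{equation}
K=\frac{G-g_0}{\epsilon^2}=K_0+\epsilon K_1+\epsilon^2K_2+\cdots,\qquad
K_0=I+\frac12\sum_{k\ge1}\langle\delta_k,\Sigma(\varphi)\delta_k\rangle .
\end{equation}
Each Taylor coefficient $K_j$ lies in the Poisson algebra $\mathcal P$ of polynomials in $(I,\delta)$ with smooth coefficients periodic in $\varphi$.
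The flow of $K_0$ has $\dot\varphi=1$ and solves the mode equations.

For each $\lambda\in\mathcal L$, choose a real-linear map $L_\lambda:\R^2\to\mathbb C$ with
$|L_\lambda z|^2=|z^\top\sQ(0)z|$ and $L_\lambda R=e^{\mathrm i\theta_\lambda}L_\lambda$.
Here $\sQ$, $R$ and $\Psi$ are evaluated at $\mu=3\lambda$.
For every $k$ with $\lambda_k=\lambda$, let $z_k$ be the coordinates of $B\delta_k$, and define
\begin{equation}
\psi_k=e^{\mathrm i\theta_\lambda\varphi/T}L_\lambda\Psi(\varphi)^{-1}z_k,\qquad
W=\sum_{k:\,\lambda_k\in\mathcal L}|\psi_k|^2 .
\end{equation}
These functions are $T$-periodic in $\varphi$, and $|\psi_k|^2=|z_k^\top\sQ(\varphi)z_k|$ by Theorem~\ref{thm:law}.
They satisfy
\begin{equation}
\{\psi_k,K_0\}=\mathrm i\frac{\theta_\lambda}{T}\psi_k,\qquad
\{\psi_k,W\}=\mathrm i\sigma_\lambda\psi_k,\qquad
\{K_0,W\}=\{\varphi,W\}=0 .
\label{eq:brackets}
\end{equation}
The real constant $\sigma_\lambda=-\mathrm i\{\psi_k,\bar\psi_k\}$ is the same for all modes with eigenvalue $\lambda$.
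There is also a constant $C_0\ge1$ with
\begin{equation}
C_0^{-1}|\delta|^2\le W+|\zeta|^2\le C_0|\delta|^2 .
\label{eq:equiv}
\end{equation}

Every element of $\mathcal P$ is a finite sum of terms $f(\varphi)Y$, where $Y$ is a monomial in $K_0$, $\zeta$, $\psi_k$ and $\bar\psi_k$.
Let $r_\lambda$ be the degree of $Y$ in the $\psi_k$ with $\lambda_k=\lambda$, minus its degree in their conjugates.
If $r=0$, the term commutes with $W$ by Eq.~(\ref{eq:brackets}).
In general,
\begin{equation}
\{fY,K_0\}=\Big(\frac{df}{d\varphi}+\frac{\mathrm i}{T}\sum_\lambda r_\lambda\theta_\lambda\,f\Big)Y .
\end{equation}
For $r\ne0$, Proposition~\ref{prop:res} shows that the operator in parentheses is invertible on smooth $T$-periodic functions.
Hence every real element of $\mathcal P$ can be written as $Z+\{\chi,K_0\}$, with real $Z,\chi\in\mathcal P$ and $\{Z,W\}=0$.

Apply this decomposition to the coefficient of $\epsilon^j$, successively for $j=1,\dots,N$.
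Composing with the time-$\epsilon^j$ flow of $\chi$ replaces that coefficient by $Z$.
It leaves the lower coefficients unchanged and keeps the higher ones in $\mathcal P$.
For small $\epsilon$, these flows are defined and $O(\epsilon)$-close to the identity near the compact set
\begin{equation}
\mathcal K=\{|\delta|\le2C_0,\ |I|\le4C_0^2\}.
\end{equation}
Transforming $W$ back, we obtain a function on $\mathcal K$ with
\begin{equation}
\widetilde W=W+O(\epsilon),\qquad \{\widetilde W,K\}=O(\epsilon^{N+1}).
\end{equation}

Take a solution at level $p$ with $|\delta(0)|\le1$ in the rescaled variables.
While it stays in $\mathcal K$ and $|t|\le\epsilon^{-N}$, the quantity $W+|\zeta|^2$ changes by $O(\epsilon)$.
Equation~(\ref{eq:equiv}) then gives $|I|\le|\delta|^2\le C_0^2+O(\epsilon)$.
For small $\epsilon$, the solution therefore cannot reach the boundary of $\mathcal K$ within this time.
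This proves the statement with $C=2C_0$.

\emph{Statement 3.}
For $n=2$ the level set is three-dimensional.
The Poincar\'e map of $\gamma_p$ in it is real-analytic and area-preserving, with multipliers $e^{\pm\mathrm i\theta_{-1}(p)}$.
R\"ussmann's theorem \cite{Russmann} states that an elliptic fixed point of such a map is stable if its rotation number satisfies the Bruno condition, in particular if it is Diophantine.
By Appendix~\ref{app:res}, $\theta_{-1}$ is analytic and nonconstant.
Hence $\theta_{-1}(p)/2\pi$ is Diophantine for almost every $p$.
\qed

\section{Additional results}
\label{app:extra}

\subsection{Matching Pennies}

Take a bipartite network with
$U^{(ij)}=\pm w_{ij}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$,
where the sign is determined by the side of agent $i$.
With the same entropic regularizers and $u_i=(y^i_1-y^i_2)/(2d_i)$, the dynamics is $\dot u_i=\pm\sum_jP_{ij}\tanh u_j$.
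In synchronized play, $\tanh u_i$ equals $a(t)$ on the first side and $b(t)$ on the second, where
\begin{equation}
\dot a=(1-a^2)b,\qquad \dot b=-(1-b^2)a .
\end{equation}
Perturbations in the kernel of $P$ are constant to first order.
The remaining disagreement splits into modes of the form $\eta_1\phi^k$ on the first side and $\eta_2\phi^k$ on the second, with $\lambda=\lambda_k\in(0,1)$.
They obey
\begin{equation}
\dot\eta_1=\lambda(1-b^2)\eta_2,\qquad \dot\eta_2=-\lambda(1-a^2)\eta_1 .
\end{equation}

\begin{prop}
The form
\begin{equation}
\big[1-\lambda^2(1-a^2)\big]\eta_1^2+2\lambda ab\,\eta_1\eta_2+\big[1-\lambda^2(1-b^2)\big]\eta_2^2
\end{equation}
is conserved and positive definite.
Hence the linearized disagreement is bounded on every bipartite network, at every amplitude.
\end{prop}

\begin{proof}
In the time derivative, the coefficient of $\eta_1^2$ is $2\lambda^2a[\dot a-(1-a^2)b]=0$, and that of $\eta_2^2$ vanishes in the same way.
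The coefficient of $\eta_1\eta_2$ is $2\lambda[a^2-b^2+d(ab)/dt]=0$.
The diagonal entries of the form are positive, and its determinant is $(1-\lambda^2)[1-\lambda^2(1-a^2)(1-b^2)]>0$.
\end{proof}

\subsection{Weighted Rock-Paper-Scissors}

Up to a positive factor, the weighted game with fully mixed equilibrium $x^*$ has the matrix $B^*$ given by $B^*v=3\,x^*\times v$.
Its synchronized orbits are the closed convex curves on which $\kappa=\prod_a(x_a/x_a^*)^{x_a^*}$ is constant.
The bilinear forms of $B^*$ and $B$ agree on $V$, so the mode equation is still Eq.~(\ref{eq:mode}).
Near the boundary, its monodromy becomes a product of transition matrices, as in the piecewise linear dynamics of \cite{vS}.

\begin{prop}
For fixed $\lambda$,
\begin{equation}
\lim_{\kappa\to0}\tr R=2-\frac{\lambda^2(1-\lambda)}{x_1^*x_2^*x_3^*}.
\end{equation}
Thus, for small $\kappa$, a mode is bounded if $0<\lambda^2(1-\lambda)<4x_1^*x_2^*x_3^*$, and exponentially unstable if $\lambda^2(1-\lambda)>4x_1^*x_2^*x_3^*$.
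\end{prop}

\begin{proof}
The segments from $x^*$ to the vertices cut the orbit into three arcs.
On arc $a$, the ratio $x_a/x_a^*$ is the smallest of the three, so $x_a\le\kappa$ and $m_{a\pm1}\le\kappa$.
The synchronized dynamics gives
\begin{equation}
\frac{d}{dt}\log\frac{x_{a-1}}{x_{a+1}}=3(x_a^*-x_a),\qquad
\dot x_{a-1}=3(x_a^*m_a-x_{a+1}^*m_{a+1}).
\end{equation}
All $|\log x_b|$ are $O(\log(1/\kappa))$, so by the first equation the arc takes time $O(\log(1/\kappa))$.
It runs from near vertex $a+1$ to near vertex $a-1$, and the arcs occur in the cyclic order $1,2,3$.
On arc $a$ we therefore have $\int m_{a\pm1}\,dt\to0$, and the second equation gives $\int m_a\,dt\to1/(3x_a^*)$.

Put $N_a=Be_ae_a^\top$ and $t_a=\lambda/x_a^*$, and note that $N_a^2=0$.
By Gronwall's inequality, the monodromy on $V$ tends to $(1+t_3N_3)(1+t_2N_2)(1+t_1N_1)$.
We have $\tr N_a=0$, $\tr(N_aN_b)=-1$ for $a\ne b$, and $\tr(N_3N_2N_1)=1$.
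The limiting trace is thus $2-\sum_{a<b}t_at_b+t_1t_2t_3$, as claimed.
\end{proof}

On the complete graph with four agents, $\lambda^2(1-\lambda)=4/27$.
This exceeds $4x_1^*x_2^*x_3^*$ unless $x^*$ is uniform.
So the standard game is the only weighted Rock-Paper-Scissors game in which these four agents are linearly stable at every amplitude.

\end{document}
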